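\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\ii}{{\rm i}}
\newcommand{\ee}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\TT}{\mathbb T}

\begin{document}

\title{Sign alternation in the spectra of flipped banded Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H_n(f)=Y_nT_n(f)$ be obtained by reversing the rows of a real banded Toeplitz matrix $T_n(f)$, which need not be symmetric. We sort the eigenvalues of $H_n(f)$ by modulus and count the neighboring pairs of equal sign. For generic $f$ of any given bandwidths, this count is bounded if $|f|$ is monotone on $[0,\pi]$, and is asymptotic to $\nu(f)n$ with $\nu(f)>0$ otherwise. Under an explicit non-degeneracy condition, every finite sign pattern has a limiting frequency. If in addition $|f|$ takes no value more than twice on $[0,\pi]$, these frequencies are those of the alternating-sign samples of $|f|$, and $\nu(f)$ is an elementary integral. When values are taken three times, the samples can overestimate $\nu(f)$ by an arbitrarily large factor.
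\end{abstract}

\section{Introduction}

Let $f$ have real Fourier coefficients $f_l$, let $T_n(f)=[f_{i-j}]_{i,j=1}^n$, and let $Y_n$ be the permutation matrix that reverses the order of the coordinates. The flipped matrix $H_n(f)=Y_nT_n(f)$ is real and symmetric, which allowed Pestana and Wathen \cite{PW} to solve non-symmetric Toeplitz systems by MINRES. The moduli of its eigenvalues are the singular values of $T_n(f)$. All the additional spectral information is therefore in the signs.

In the sense of asymptotic distribution, the two signs are equally represented \cite{Ferrari,MP}. Barbarino, Ekstr\"om, Garoni, Meadon, Serra-Capizzano and Vassalos \cite{source}, building on \cite{CB} and continuing \cite{earlier}, obtained a finer relation for a large class of real even $f$:
\[ \lambda_i(H_n(f))=(-1)^{i+1}\lambda_i(T_n(f))=(-1)^{i+1}f(x_{i,n})+o(1), \]
where $\{x_{i,n}\}$ is an asymptotically uniform grid. This holds for a suitably chosen ordering of the eigenvalues. For non-symmetric $T_n(f)$, the results of \cite{source} concern the moduli. We ask: \emph{if the eigenvalues are simply sorted by modulus, how often do their signs fail to alternate?}

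In some cases the answer is known to be ``never''. If $f$ is even and positive, the sign records whether the eigenvector of $T_n(f)$ is symmetric or skew-symmetric. These parities were studied by Delsarte and Genin \cite{DG}, and Trench \cite{Trench} proved that they alternate when $f$ is monotone on $[0,\pi]$. Exact alternation also holds for flipped bidiagonal matrices with positive entries \cite{Holtz}. For Hermitian Toeplitz matrices whose symbol rises and falls once around the circle, precise asymptotics of individual eigenvalues are available \cite{BBGM,DIK}. We know of no earlier result that counts the failures of alternation.

We consider trigonometric polynomials $f$ with real Fourier coefficients. Let $D_n(f)$ be the number of neighboring pairs of equal sign. The term ``admissible'' refers to the explicit generic condition of Definition~\ref{adm}.
\begin{itemize}[nolistsep,leftmargin=*]
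\item For admissible $f$, every finite sign pattern has a limiting frequency. In particular, $\nu(f)=\lim D_n(f)/n$ exists (Theorem~\ref{freq}).
\item If $f$ is admissible and $|f(\theta)|=t$ never has more than two solutions $\theta_1,\theta_2$ in $[0,\pi]$, the frequencies do not depend on the argument of $f$, and
\[ \nu(f)=\frac1\pi\int\min\bigl(|\theta_1'(t)|,|\theta_2'(t)|\bigr)\dd t, \]
where we integrate over the levels with two solutions (Theorem~\ref{two}). For the cubic B-spline symbol considered in \cite{source}, alternation fails about $28\%$ of the time.
\item For generic $f$, $D_n(f)$ is bounded if $|f|$ is monotone on $[0,\pi]$ and grows linearly otherwise (Theorem~\ref{dich}). In the symmetric and triangular cases, admissibility suffices for the linear growth (Theorem~\ref{pos}). This gives a converse of Trench's theorem for admissible symbols.
\item The sorted samples $(-1)^{i+1}|f(i\pi/(n+1))|$ predict all frequencies correctly under the hypotheses of Theorem~\ref{two}. They need not do so when there are three solutions (Theorem~\ref{three}).
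\end{itemize}
Our secular determinant is in the spirit of Widom's formula for banded Toeplitz determinants \cite[Chapter~2]{BG}. The idea of reading local spectral statistics from a linear flow on a torus comes from quantum graphs \cite{BaGa} and Fourier quasicrystals \cite{AV,KS}.

Section~\ref{prel} sets up a local model and relates it to $H_n(f)$. The theorems are stated and proved in Section~\ref{main}, examples are worked out in Section~\ref{ex}, and Section~\ref{conc} lists what remains open.

\section{Preliminaries}\label{prel}

\subsection{Notation and terminology}

Fix integers $p,q\ge0$ with $d=p+q\ge1$. We always assume that
\[ f(\theta)=a(\ee^{\ii\theta}),\qquad a(z)=\sum_{l=-q}^pf_lz^l,\qquad f_l\in\mathbb R,\qquad f_pf_{-q}\ne0. \]
Replacing $a(z)$ by $a(1/z)$ exchanges $p$ and $q$ and replaces $H_n(f)$ by a similar matrix. We set
\[ F(z)=a(z)a(1/z)=R\Bigl(\frac{z+z^{-1}}2\Bigr),\qquad g=|f|\big|_{[0,\pi]}, \]
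so that $R$ is a polynomial of degree $d$ and $g(\theta)^2=R(\cos\theta)$.

For all but finitely many $t>0$, the solutions $\theta_1(t)<\dots<\theta_k(t)$ of $g(\theta)=t$ are simple and lie in $(0,\pi)$. We call $k=k(t)$ the number of \emph{branches} at level $t$, and we put
\[ v_j(t)=|\theta_j'(t)|=1/|g'(\theta_j(t))|,\qquad v=(v_1,\dots,v_k),\qquad|v|=v_1+\dots+v_k. \]
The Avram--Parter theorem \cite[Chapter~9]{BG} states that, for every interval $K$,
\begin{equation}\label{AP}
\lim_{n\to\infty}\frac1n\#\{i:\sigma_i(T_n(f))\in K\}=\frac1\pi\int_K|v(t)|\dd t.
\end{equation}

\begin{definition}[\textbf{sign sequence and defects}]
The sign sequence of a list of real numbers is the sequence of their signs, in order of increasing modulus. Ties are broken arbitrarily and zeros receive arbitrary signs. A \emph{word} is a finite string of signs, and a \emph{defect} is an occurrence of $++$ or $--$. We denote by $D_n(f)$ the number of defects in the sign sequence of the eigenvalues of $H_n(f)$.
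\end{definition}

\begin{definition}[\textbf{admissible and generic symbols}]\label{adm}
We call $f$ admissible if, for $z_0=1$ or for $z_0=-1$, the root $z_0$ of $F(z)-F(z_0)$ is exactly double and all the other roots are simple. A property holds for generic $f$ if it holds outside the zero set of some nonzero polynomial in $f_{-q},\dots,f_p$.
\end{definition}

Consider the following condition, which implies admissibility:
\begin{equation}\label{G}
\text{$R'$ has simple roots, and the values of $R$ at these roots, $R(1)$, $R(-1)$ and $0$ are all distinct.}
\end{equation}
It fails only on a proper algebraic subset of the complex polynomials of degree $d$, and every such polynomial arises from some complex $a$. Hence \eqref{G} holds for generic $f$.

Some hypothesis of this kind is needed. If $T_n(f)$ is skew-symmetric, then $Y_nH_n(f)Y_n=-H_n(f)$. The eigenvalues then come in pairs $\pm\lambda$, and the sign sequence is decided by the tie-breaking rule.

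\subsection{Signed zeros of exponential sums}

Let $\TT$ be the unit circle. Means over $\TT^k$ refer to the Haar probability measure. For $J\subseteq[k]=\{1,\dots,k\}$ we write $w^J=\prod_{j\in J}w_j$.

\begin{definition}[\textbf{model}]
A model of order $k\ge1$ is a pair $(P,v)$, with $P(w)=\sum_{J\subseteq[k]}c_Jw^J$ and $v\in(0,\infty)^k$, such that:
\begin{enumerate}[nolistsep,label=(M\arabic*),leftmargin=*]
\item $c_J\ne0$ for all $J$;
\item $\overline{c_J}=\varsigma\,c_{[k]\setminus J}$ for all $J$, with a fixed $\varsigma\in\TT$;
\item for every $w\in\TT^k$, the function $Q_w(s)=P(w_1\ee^{\ii v_1s},\dots,w_k\ee^{\ii v_ks})$ has only real zeros.
\end{enumerate}
We abbreviate $c_{\{1\}}=c_1$, $c_{\{1,2\}}=c_{12}$, and so on. The basic example is $P^\circ(w)=\prod_j(1+w_j)$.
\end{definition}

By the classical count of zeros of exponential sums \cite{Langer}, $Q_w$ has $|v|L/(2\pi)+O(1)$ zeros in every interval of length $L$, with an error bounded in terms of $k$ alone.

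\begin{lemma}\label{simple}
For every model and almost every $w\in\TT^k$, all zeros of $Q_wQ_{-w}$ are simple.
\end{lemma}
\begin{proof}
Since $P$ has degree one in each variable, its irreducible factors involve disjoint sets of variables. By (M1), all coefficients of each factor are nonzero. Comparing constant and linear terms, we see that no factor $P_1(w)$ is proportional to $P_1(-w)$, and that $P_1$ does not divide $\mathcal DP_1$, where $\mathcal D=\sum_jv_jw_j\partial_j$.

Thus $\Pi(w)=P(w)P(-w)$ is square-free and coprime to $\mathcal D\Pi$. Their common zeros form a complex variety of dimension at most $k-2$, which meets the totally real manifold $\TT^k$ in a set of real dimension at most $k-2$. A multiple zero occurs only if the orbit $s\mapsto(w_j\ee^{\ii v_js})_j$ meets this set, and the union of such orbits is a null set.
\end{proof}

Mark the zeros of $Q_w$ with $+$ and those of $Q_{-w}$ with $-$. For almost every $w$ this produces a two-sided sequence of signs. Let $M_\omega(w)$ be the number of occurrences of the word $\omega$ that start at a zero in $[0,1)$, and define
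\[ \rho(\omega;P,v)=\int_{\TT^k}M_\omega(w)\dd w,\qquad\nu(P,v)=\rho(++;P,v)+\rho(--;P,v). \]
A translation of $s$ is a rotation of $w$. So the mean number of occurrences starting in an interval of length $L$ is $L\rho(\omega;P,v)$, and the mean number of marked zeros there is $|v|L/\pi$. Multiplying $P$ by a nonzero constant, or rotating its variables, changes no frequency.

\begin{lemma}\label{model2}
If $k\le2$, then $\rho(\omega;P,v)=\rho(\omega;P^\circ,v)$ for every word $\omega$. Moreover, $\nu(P,v)=0$ for $k=1$, and $\nu(P,v)=\min(v_1,v_2)/\pi$ for $k=2$.
\end{lemma}
\begin{proof}
Normalize so that $c_\emptyset=1$ and all $c_j>0$. If $k=1$, (M2) gives $P=P^\circ$, and the signs alternate. If $k=2$, (M2) gives $P=1+r(w_1+w_2)+w_1w_2$ with $r>0$. Write $w_j\ee^{\ii v_js}=\ee^{2\ii\psi_j}$, $u=\psi_1+\psi_2$ and $y=\psi_1-\psi_2$. Then
\[ Q_{\pm w}=2\ee^{\ii u}G_\pm,\qquad G_\pm=\cos u\pm r\cos y,\qquad\frac{{\rm d}y}{{\rm d}u}=\kappa=\frac{v_1-v_2}{v_1+v_2}\in(-1,1). \]
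If $r>1$, then $\cosh\eta=r\cosh\kappa\eta$ for some $\eta>0$. For $w=(1,1)$ this gives the non-real zero $u=\ii\eta$ of $G_-$, against (M3). Hence $r\le1$.

For almost every $w$, we have $|\cos y|<1$ at the endpoints of each cell $m\pi\le u\le(m+1)\pi$, and $\cos y\ne0$ at its midpoint. Both $G_+$ and $G_-$ then change sign across the cell. At a zero, $\sin^2u=1-r^2\cos^2y\ge r^2\sin^2y$, so the derivative $-\sin u\mp r\kappa\sin y$ has the sign of $-\sin u$. Thus each of $G_\pm$ has exactly one zero in the cell.

At the midpoint, $G_\pm=\pm r\cos y$. The two zeros therefore lie on opposite sides of it, in an order determined by the sign of $(-1)^m\cos y$ there. Neither the cells nor this sign involve $r$. Hence the frequencies are those of $r=1$, that is, of $P^\circ$.

For $P^\circ$, the marked zeros form two arithmetic progressions with steps $\pi/v_1$ and $\pi/v_2$, each with alternating signs. The points of the sparser progression fall into distinct gaps of the other, and each creates exactly one defect.
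\end{proof}

\begin{lemma}\label{nodefect}
If $\nu(P,v)=0$, then $k$ is odd and $\sum_{j=1}^k|c_j|\le|c_\emptyset|$.
\end{lemma}
\begin{proof}
For almost every $w$, the zeros and poles of $h=Q_w/Q_{-w}$ are simple and interlace. By (M2), $\ii^kh$ is real on the real line. An interlacing sequence of real zeros and poles defines a product $h_0$ of linear fractions that maps the upper half-plane into itself \cite[Lecture~27]{Levin}. Hadamard's factorization of $Q_{\pm w}$ gives $\ii^kh=\beta\ee^{\alpha s}h_0$ with $\alpha,\beta$ real. Since $h(\ii y)\to1$ as $y\to+\infty$, we have $\alpha=0$. So ${\rm Im}(\ii^kh)$ does not vanish in the upper half-plane.

If $k$ were even, $|{\rm Im}\,h|$ would be a positive harmonic function that decays exponentially along the imaginary axis. This contradicts Harnack's inequality. Hence $k$ is odd and ${\rm Re}\,h>0$.

For $w\in\TT^k$ and $y>0$, put $w(y)=(w_j\ee^{-v_jy})_j$. By (M3), the polynomial $\zeta\mapsto P(-\zeta w(y))$ has no zero on $\TT$. It has no zero in the unit disk for large $y$, and hence for any $y>0$. The function
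\[ \frac{P(\zeta w(y))}{P(-\zeta w(y))}=1+2\zeta\sum_j\frac{c_j}{c_\emptyset}w_j\ee^{-v_jy}+\cdots \]
is therefore analytic in the closed disk. Its real part is nonnegative on $\TT$, by the above and continuity in $w$. Carath\'eodory's inequality bounds the coefficient of $\zeta$ by $2$. Let $y\to0$ and maximize over $w$.
\end{proof}

\subsection{The secular determinant of a flipped banded Toeplitz matrix}

Define the column vector and the determinant
\[ X(z)=\bigl(1,z,\dots,z^{p-1},\ a(z),za(z),\dots,z^{q-1}a(z)\bigr)^T,\qquad C(\zeta_1,\dots,\zeta_d)=\det[X(\zeta_j)]_{j=1}^d. \]
Let $t\in\mathbb C\setminus\{0\}$ be such that $F(z)=t^2$ has $2d$ distinct roots $z_1^{\pm1},\dots,z_d^{\pm1}$. For $J\subseteq[d]$, let $C_J$ be the value of $C$ at $(z_1,\dots,z_d)$ after replacing $z_j$ by $1/z_j$ for all $j\in J$. Put
\begin{equation}\label{sec}
\gamma_j=\frac{a(z_j)}{t\,z_j^{n+1}},\qquad\Delta_n^\pm(t)=\det\bigl[X(z_j)\pm\gamma_jX(1/z_j)\bigr]_{j=1}^d=\sum_{J\subseteq[d]}C_J\prod_{j\in J}(\pm\gamma_j).
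\end{equation}

\begin{lemma}\label{secular}
If $n\ge d$ and $\Delta_n^\pm(t)=0$, then $\pm t$ is an eigenvalue of $H_n(f)$. In particular, $t$ is real.
\end{lemma}
\begin{proof}
Let $\lambda=\pm t$. For each $j$, the sequence $u_i=\lambda z_j^{-i}+a(z_j)z_j^{i-n-1}$ satisfies
\[ \sum_{l=-q}^pf_l\,u_{n+1-i-l}=\lambda u_i,\qquad i\in\mathbb Z. \]
The numbers $u_0/\lambda,\dots,u_{1-p}/\lambda,u_{n+1},\dots,u_{n+q}$ form the $j$th column in \eqref{sec}. So a nontrivial combination of the $d$ sequences vanishes at these $d$ indices, and its entries $u_1,\dots,u_n$ satisfy $H_n(f)u=\lambda u$. They are not all zero, because a nontrivial sum of $2d$ distinct exponentials cannot vanish at $n+d\ge2d$ consecutive integers.
\end{proof}

\begin{lemma}\label{mono}
Let $f$ be admissible, and regard the $z_j$ as algebraic functions of $t^2$. For each $j$, continuation along some loop replaces $z_j$ by $1/z_j$ and fixes the other $z_l$. Consequently, no $C_J$ vanishes identically, and no product $\prod_jz_j^{m_j}$ with $m\in\mathbb Z^d\setminus\{0\}$ is constant.
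\end{lemma}
\begin{proof}
By admissibility, a small loop around $F(z_0)$ exchanges one pair of reciprocal roots and fixes the other roots. The branched covering $F:\mathbb C\setminus\{0\}\to\mathbb C$ is connected, so its monodromy group is transitive. This group commutes with $z\mapsto1/z$. Conjugating the loop therefore gives the first claim.

If one $C_J$ vanished identically, all would. By Lemma~\ref{secular}, $H_d(f)$ would then have infinitely many eigenvalues. If $\prod_jz_j^{m_j}$ is constant, inverting $z_j$ shows that $z_j^{2m_j}$ is constant, so $m_j=0$.
\end{proof}

Let $f$ be admissible. Let $E\subset[0,\infty)$ be the finite set consisting of $0$ and the levels at which $F-t^2$ has a multiple root or some $C_J$ vanishes. On each component of $(0,\infty)\setminus E$ the number $k$ is constant, and we label the roots so that
\[ z_j=\ee^{-\ii\vartheta_j},\quad\vartheta_j=\pm\theta_j,\quad\vartheta_j'=v_j>0\quad(j\le k),\qquad|z_l|>1\quad(l>k). \]
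Since $|a(z_j)|=t$ for $j\le k$, we may define
\[ P_t(w)=\sum_{J\subseteq[k]}C_J(t)\,w^J,\qquad W_n(t)=(\gamma_1,\dots,\gamma_k)\in\TT^k. \]
We write $Q_{t,w}$ for the exponential sums associated with $(P_t,v(t))$.

\begin{lemma}\label{local}
Let $f$ be admissible, and let $K\subset(0,\infty)\setminus E$ be a compact interval on which $k\ge1$.
\begin{enumerate}[nolistsep,leftmargin=*]
\item $\Delta_n^\pm(t+s/n)=Q_{t,\pm W_n(t)}(s)+O(1/n)$, uniformly for $t\in K$ and bounded $s\in\mathbb C$.
\item The image of ${\rm d}t$ under $t\mapsto(t,W_n(t))$ converges weakly to ${\rm d}t\dd w$ on $K\times\TT^k$.
\item $(P_t,v(t))$ is a model for every $t\in K$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The roots are analytic near $K$. For $l>k$, $\gamma_l$ is exponentially small there. For $j\le k$, we have $\gamma_j(t+s/n)=\gamma_j(t)\ee^{\ii v_js}(1+O(1/n))$. Insert this in \eqref{sec}.

2. For $m\in\mathbb Z^k\setminus\{0\}$, the character $W_n(t)^m$ equals $\ee^{\ii(n+1)m\cdot\vartheta(t)}$ times a continuous function independent of $n$. By Lemma~\ref{mono}, the analytic function $m\cdot\vartheta$ is not constant, so it has finitely many stationary points in $K$. By the Riemann--Lebesgue lemma, the integral of $W_n^m$ against any continuous function tends to $0$.

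3. (M1) holds by the choice of $E$. Complex conjugation inverts $z_1,\dots,z_k$ and permutes $z_{k+1},\dots,z_d$. This gives (M2), with $\varsigma$ the sign of the permutation. By item~2, each $(t,w)$ is a limit of points $(t_n,W_n(t_n))$. Then (M3) follows from item~1, Lemma~\ref{secular} and Hurwitz's theorem.
\end{proof}

\section{Main results: sign patterns of flipped banded Toeplitz matrices}\label{main}

We begin with the existence of the frequencies. By the \emph{alternating samples} we mean the numbers $(-1)^{i+1}g(i\pi/(n+1))$, $i=1,\dots,n$.

\begin{theorem}\label{freq}
Let $f$ be admissible and let $\omega$ be a word. Let $N_n(\omega)$ and $N_n^\circ(\omega)$ count its occurrences in the sign sequences of the eigenvalues of $H_n(f)$ and of the alternating samples, respectively. Then
\[ \lim_{n\to\infty}\frac{N_n(\omega)}n=\int_{\min g}^{\max g}\rho(\omega;P_t,v(t))\dd t,\qquad\lim_{n\to\infty}\frac{N_n^\circ(\omega)}n=\int_{\min g}^{\max g}\rho(\omega;P^\circ,v(t))\dd t. \]
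In particular, the defects of the two sequences have limiting frequencies $\nu(f)$ and $\nu^\circ(f)$.
\end{theorem}
\begin{proof}
Fix $K$ as in Lemma~\ref{local}. Choose $L$ so large that, for all $(t,w)\in K\times\TT^k$, the number of marked zeros in $(1,L)$ exceeds the length of $\omega$. Let $S(t,w)$ be the number of marked zeros in $[0,L)$, and let $S_n(t)$ be the number of eigenvalues with modulus in $[t,t+L/n)$. Let $M_{\omega,n}(t)$ be the number of occurrences of $\omega$ starting at an eigenvalue with modulus in $[t,t+1/n)$.

Let $\Omega$ be the set of $(t,w)$ for which the zeros of $Q_{t,w}Q_{t,-w}$ in $[0,L]$ are simple and different from $0,1,L$. It is open, and it has full measure by Lemma~\ref{simple}. The bounded functions $S$ and $M_\omega$ are locally constant on $\Omega$.

Suppose that $(t,W_n(t))$ lies in a fixed compact subset of $\Omega$. By Lemmas~\ref{secular} and~\ref{local} and Hurwitz's theorem, each marked zero $s\in(0,L)$ yields an eigenvalue of the same sign and of modulus $t+(s+o(1))/n$, uniformly. By Lemma~\ref{local}(2), this applies to all $t\in K$ outside a set of measure $o(1)$. For these $t$ we have $S_n(t)\ge S(t,W_n(t))$.

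The integrals over $K$ of both sides of this inequality tend to $(L/\pi)\int_K|v|\dd t$, by \eqref{AP} and Lemma~\ref{local}(2). Since $S$ is bounded, it follows that
\begin{equation}\label{L1}
\int_K|S_n(t)-S(t,W_n(t))|\dd t\to0.
\end{equation}
The integrand is integer-valued. So, outside a set of measure $o(1)$, the window contains no eigenvalues except those just found, and $M_{\omega,n}(t)=M_\omega(t,W_n(t))$. The exceptional set contributes $o(1)$ to $\int_KM_{\omega,n}$, by \eqref{L1} and $M_{\omega,n}\le S_n$. Hence
\[ \int_KM_{\omega,n}(t)\dd t\to\int_K\rho(\omega;P_t,v(t))\dd t. \]
Up to $o(1)$, the left-hand side is $1/n$ times the number of occurrences starting at a modulus in $K$. By \eqref{AP}, finitely many disjoint intervals $K$ contain all but an arbitrarily small proportion of the moduli. This proves the first limit.

The number $\pm t$ is an alternating sample precisely when $\prod_j(1\pm\ee^{\ii(n+1)\vartheta_j(t)})=0$, and the moduli of the samples also obey \eqref{AP}. The same argument, with this product in place of $\Delta_n^\pm$, proves the second limit.
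\end{proof}

The polynomial $P_t$ depends on $f$ and not only on $|f|$. With at most two branches, the frequencies do not detect this dependence.

\begin{theorem}\label{two}
Let $f$ be admissible, and suppose that $g$ takes no value more than twice. Then every word has the same limiting frequency for the eigenvalues of $H_n(f)$ as for the alternating samples, and
\begin{equation}\label{formula}
\nu(f)=\frac1\pi\int_{\{k(t)=2\}}\min\bigl(v_1(t),v_2(t)\bigr)\dd t.
\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{model2} to the integrands in Theorem~\ref{freq}.
\end{proof}

We now allow any number of branches and ask when $\nu(f)$ is positive.

\begin{theorem}\label{pos}
Let $f$ be admissible and suppose that $g$ is not monotone. Then $\nu(f)>0$ in each of the following cases.
\begin{enumerate}[nolistsep,leftmargin=*]
\item $\{g(0),g(\pi)\}\ne\{\min g,\max g\}$.
\item The matrices $T_n(f)$ are triangular.
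\item The matrices $T_n(f)$ are symmetric.
\end{enumerate}
\end{theorem}
\begin{proof}
If $k$ is even and positive on an interval, then $\nu(f)>0$ by Lemma~\ref{nodefect} and Theorem~\ref{freq}. This settles case~1, because $k(t)$ is even when $t$ is not between $g(0)$ and $g(\pi)$. In the other cases we may assume that $k\ge3$ is odd on an interval. It suffices to show there that $\sum_jb_j>1$, where $b_j=|c_j/c_\emptyset|$ and $c_J=C_J(t)$.

In case~2 we may take $q=0$, and $C$ is a Vandermonde determinant. In case~3 we have $p=q$, and the indices split into two groups of size $p$, according to whether $a(z_j^{\pm1})=t$ or $-t$. Row operations show that $|C_J|$ is $(2t)^p$ times the product of the moduli of the Vandermonde determinants of the two groups. In case~2 we regard all indices as one group.

Within a group, the roots $z_l$ with $l>k$ form a set closed under conjugation, so their contribution to $b_j$ is $1$. With $\tau_j=\tan(\vartheta_j/2)$, we obtain
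\begin{equation}\label{bj}
b_j=|B_j|,\qquad B_j=\prod_{i\in I\setminus\{j\}}\frac{\tau_j+\tau_i}{\tau_j-\tau_i},
\end{equation}
where $I$ consists of the indices at most $k$ in the group of $j$. One such set $I$ has odd size. Summing the residues of $(2x)^{-1}\prod_{i\in I}(x+\tau_i)/(x-\tau_i)$ gives $\sum_{j\in I}B_j=1$.

The sign of $B_j$ is that of $\prod_{i\in I\setminus\{j\}}(\tau_j^2-\tau_i^2)$. If $|I|\ge3$, both signs occur, and so $\sum_{j\in I}b_j>1$. If $|I|=1$, this sum is $1$ and the other group adds a positive amount.
\end{proof}

For generic symbols no structural assumption is needed, and the alternative is between bounded and linear growth.

\begin{theorem}\label{dich}
Fix $p$ and $q$. For generic $f$, the following properties hold.
\begin{enumerate}[nolistsep,leftmargin=*]
\item If $|f|$ is monotone on $[0,\pi]$, then $\sup_nD_n(f)<\infty$.
\item If $|f|$ is not monotone on $[0,\pi]$, then $D_n(f)=\nu(f)n+o(n)$ with $\nu(f)>0$.
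\end{enumerate}
Condition \eqref{G} is sufficient for property~1.
\end{theorem}
\begin{proof}
Assume \eqref{G} throughout.

\emph{Property 1.} By monotonicity and \eqref{G}, neither $R$ nor $R'$ vanishes on $[-1,1]$. Hence $\min g>0$, and $z_2,\dots,z_d$ stay uniformly away from $\TT$ for $t\in[\min g,\max g]$. By \eqref{sec},
\[ \Delta_n^\pm=c_\emptyset\pm c_1\gamma_1+O(\ee^{-\delta n}) \]
uniformly, for some $\delta>0$. Split $[\min g,\max g]$ at the points of $E$, and shorten each piece by $n^{-2}$ at both ends. On the resulting intervals, the algebraic function $|c_\emptyset|=|c_1|$ is bounded below by a negative power of $n$.

On each interval write $c_1\gamma_1/c_\emptyset=\ee^{2\ii\psi}$ with $\psi$ continuous. The argument of a non-vanishing algebraic function is bounded on a bounded interval, so $\psi=(n+1)\vartheta_1/2+O(1)$. Moreover,
\begin{equation}\label{cs}
\frac{\Delta_n^+}{2c_\emptyset\ee^{\ii\psi}}=\cos\psi+o(1),\qquad\frac{\ii\Delta_n^-}{2c_\emptyset\ee^{\ii\psi}}=\sin\psi+o(1).
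\end{equation}
Conjugating the columns in \eqref{sec} gives $\overline{\Delta_n^\pm}=\pm\varsigma\overline{\gamma_1}\Delta_n^\pm$. The main terms $c_\emptyset\pm c_1\gamma_1$ satisfy the same relation, so both quotients in \eqref{cs} are real.

By the intermediate value theorem and Lemma~\ref{secular}, successive passages of $\psi$ from $(2m-1)\pi/4$ to $(2m+1)\pi/4$ produce eigenvalues of increasing modulus and of sign $(-1)^{m+1}$. The function $\theta_1(t)=\arccos R^{-1}(t^2)$ is H\"older continuous with exponent $1/2$, so the total increase of $\psi$ over our intervals is $n\pi/2-O(1)$. We have found $n-O(1)$ eigenvalues, forming one alternating string in each interval. The junctions between strings and the remaining eigenvalues create $O(1)$ defects.

\emph{Property 2.} By \eqref{G}, the jumps of $k(t)$ are at most $2$. Since $g$ is not monotone, $k$ equals $2$ or $3$ on some interval. If $k=2$, then $\nu(f)>0$ by Lemma~\ref{model2}. We may assume $p\ge q$, and $q=0$ is covered by Theorem~\ref{pos}. So let $k=3$, $p\ge2$, $q\ge1$, and suppose that $\nu(f)=0$. We show in three steps that $f$ lies in a fixed proper algebraic set.

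\emph{Step 1: equality holds in Lemma~\ref{nodefect}.} We multiply by $1\pm z$, as is done for multiple eigenvalues of symmetric Toeplitz matrices in \cite{DG}. The pairs $(A,B)$ of real polynomials with $\deg A\le p-2$ and $\deg B\le q-2$ form a space of dimension $d-2$. Requiring $\varphi=A+aB$ to vanish at $z_4,\dots,z_d$ imposes $d-3$ real conditions, so a nonzero pair satisfies them. For $j\le3$ we have $\varphi(1/z_j)=\overline{\varphi(z_j)}$, and we can choose $w_j\in\TT$ with
\[ z_j\varphi(z_j)+w_j\varphi(1/z_j)=0. \]
The coefficient vector of $((1\pm z)A,(1\pm z)B)$ then annihilates all the columns $X(z_j)\pm w_jX(1/z_j)$, $j\le3$, and $X(z_l)$, $l>3$. Hence $P_t(w)=P_t(-w)=0$. Adding these equations and using (M2), we get
\[ |c_\emptyset|\le|c_{23}|+|c_{13}|+|c_{12}|=|c_1|+|c_2|+|c_3|. \]
By Lemma~\ref{nodefect}, equality holds for almost every $t$ in the interval.

\emph{Step 2: continuation to $t=0$.} Put $m_0=c_\emptyset c_{123}$, $m_1=c_1c_{23}$, $m_2=c_2c_{13}$, $m_3=c_3c_{12}$, and
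\[ \mathcal N=\prod\bigl(\sqrt{m_0}\pm\sqrt{m_1}\pm\sqrt{m_2}\pm\sqrt{m_3}\bigr), \]
with all eight choices of signs. This is a homogeneous polynomial in the $m_j$. By (M2), $(m_0,\dots,m_3)$ is proportional to $(|c_\emptyset|^2,|c_1|^2,|c_2|^2,|c_3|^2)$. By Step~1, $\mathcal N$ vanishes on the interval, and hence under every analytic continuation in $t^2$.

At $t=0$ the roots are the zeros $\alpha_1,\dots,\alpha_d$ of $a$ and their reciprocals, and they are distinct by \eqref{G}. By Lemma~\ref{mono} we may invert any of the $z_j$. So, for some ordering of the zeros, $\mathcal N$ vanishes at
\[ (z_1,\dots,z_d)=(\alpha_1,\dots,\alpha_{p+1},1/\alpha_{p+2},\dots,1/\alpha_d). \]
Up to a power of $f_p$, this value is a Laurent polynomial $\mathcal N_0(\alpha_1,\dots,\alpha_d)$. Its product over all orderings is symmetric, and so is a polynomial in the $f_l$ divided by a power of $f_pf_{-q}$. It remains to show that $\mathcal N_0\not\equiv0$.

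\emph{Step 3: $\mathcal N_0$ is not identically zero.} Take $f_p=1$ and the $\alpha_j$ in general position. The $d-3$ conditions that $A+aB$ vanish at $z_4,\dots,z_d$, where now $\deg A<p$ and $\deg B<q$, are independent. If $\varphi_1,\varphi_2,\varphi_3$ is a basis of their solutions, then $C(\zeta_1,\zeta_2,\zeta_3,z_4,\dots,z_d)$ is a nonzero constant times $\det[\varphi_i(\zeta_j)]$.

Write $a=U\tilde a$ with $U=\prod_{l=4}^{p+1}(z-\alpha_l)$. One basis is $U$ times
\[ 1+\tilde aB_0,\qquad z+\tilde aB_1,\qquad\tilde a\prod_{l>p+1}(1-\alpha_lz), \]
where $B_i$ has degree at most $q-2$ and interpolates $-z^i/\tilde a(z)$ at the points $1/\alpha_l$, $l>p+1$. The factor $U$ multiplies all the $m_j$ by the same nonzero number, so we drop it.

Replace $\alpha_l$ by $\epsilon\alpha_l$ for $l>p+1$, and let $\epsilon\to0$. Since $\tilde a(z)\sim z^2$ at infinity, the interpolated values are $O(\epsilon)$, and $B_i\to0$. The three functions tend to $1$, $z$ and $z^{-1}(z-\alpha_1)(z-\alpha_2)(z-\alpha_3)$, whose determinant is
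\[ (\zeta_2-\zeta_1)(\zeta_3-\zeta_1)(\zeta_3-\zeta_2)\Bigl(1-\frac{\alpha_1\alpha_2\alpha_3}{\zeta_1\zeta_2\zeta_3}\Bigr). \]
In the limit, therefore, $m_0=0$ and, up to a common nonzero factor,
\[ m_1=(\alpha_2-\alpha_3)^2(1-\alpha_1\alpha_2)^2(1-\alpha_1\alpha_3)^2(1-\alpha_1^2)(1-\alpha_2^2\alpha_3^2), \]
with $m_2$ and $m_3$ obtained cyclically. At $(\alpha_1,\alpha_2,\alpha_3)=(0,2,-1/2)$ these three polynomials equal $0$, $-3$ and $12$, which gives $\mathcal N=(m_2-m_3)^4\ne0$. So the limiting polynomial is nonzero, and $\mathcal N_0\not\equiv0$.
\end{proof}

Finally, we show that the agreement with the samples in Theorem~\ref{two} does not extend to three branches, even for positive definite $T_n(f)$.

\begin{theorem}\label{three}
Let $f_\epsilon(\theta)=2+\cos^3\theta-3\epsilon^2\cos\theta$. For small $\epsilon>0$, the symbol $f_\epsilon$ is admissible and $\nu(f_\epsilon)>0$, but $\nu(f_\epsilon)/\nu^\circ(f_\epsilon)\to0$ as $\epsilon\to0$.
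\end{theorem}
\begin{proof}
At $\epsilon=0$ we have $R(x)-R(1)=(x^3-1)(x^3+5)$, which has simple roots and does not vanish at $-1$. So $f_\epsilon$ is admissible for small $\epsilon$, and $\nu(f_\epsilon)>0$ by Theorem~\ref{pos}.

Only the levels $t=2+2\epsilon^3y$ with $|y|<1$ contribute defects. There $k=3$ and $\cos\theta_j=\epsilon\xi_j$, where $\xi_1>\xi_2>\xi_3$ solve $\xi^3-3\xi=2y$. Thus
\begin{equation}\label{vj}
v_j\dd t=\epsilon\,(1+O(\epsilon^2))\,|\xi_j'(y)|\dd y,
\end{equation}
and each $\xi_j'$ is integrable.

For $P^\circ$, each point of the sparsest progression is followed by a point of another progression. The substitution $w_j\mapsto-w_j$ reverses the signs of the $j$th progression without moving any point, so half of these pairs are defects on average. Hence $\nu(P^\circ,v)\ge\min_jv_j/(2\pi)$, and $\nu^\circ(f_\epsilon)\ge c\epsilon$ for some $c>0$.

For $P_t$ we use a mean-motion computation in the style of Weyl \cite{Weyl}. Normalize $P_t$ so that $\varsigma=1$, and let
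\[ P^{\rm ev}=c_\emptyset+c_{23}w_2w_3+c_{13}w_1w_3+c_{12}w_1w_2. \]
Along an orbit $w_j\ee^{\ii v_js}=\ee^{\ii\phi_j(s)}$, put $\Psi=(\phi_1+\phi_2+\phi_3)/2$ and $Z=\ee^{-\ii\Psi}P^{\rm ev}$. By (M2), $\ee^{-\ii\Psi}Q_{t,\pm w}=Z\pm\overline Z$. For almost every $w$, $Z$ never vanishes, and the zeros marked $+$ and $-$ are its crossings of the imaginary and real axes. Between consecutive marked zeros, $\arg Z$ changes by $0$ at a defect and by $\pm\pi/2$ otherwise.

Since $P^{\rm ev}$ is affine in $w_j$, the mean of $\partial\arg P^{\rm ev}/\partial\phi_j$ is the probability $\eta_j$ that its zero in $w_j$ lies in the unit disk. So the mean of ${\rm d}\arg Z/{\rm d}s$ is $\sum_jv_j\eta_j-|v|/2$. The density of non-defects is at least $2/\pi$ times the modulus of this mean. The total density is $|v|/\pi$, and therefore
\begin{equation}\label{mm}
\nu(P_t,v)\le\frac2\pi\sum_{j=1}^3v_j\eta_j,\qquad\eta_j={\rm Prob}\bigl(|1+b_ju_j|<|b_iu_i+b_lu_l|\bigr).
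\end{equation}
Here $\{i,j,l\}=\{1,2,3\}$, and $u_1,u_2,u_3$ are independent and uniform on $\TT$.

We have $\vartheta=\pm(\theta_1,-\theta_2,\theta_3)$ and $\tan(\theta_j/2)=1-\epsilon\xi_j+O(\epsilon^2)$. For fixed $y$, \eqref{bj} gives
\[ b_1\to\frac{\xi_1-\xi_2}{\xi_1-\xi_3},\qquad b_2\to0,\qquad b_3\to\frac{\xi_2-\xi_3}{\xi_1-\xi_3}. \]
These limits have sum $1$, and two of them are positive. For the limiting values, $|1+b_ju_j|>|b_iu_i+b_lu_l|$ almost surely. Hence $\eta_j\to0$. By \eqref{vj}, \eqref{mm} and dominated convergence, $\nu(f_\epsilon)=o(\epsilon)$.
\end{proof}

\section{Examples}\label{ex}

When the same branch realizes the minimum in \eqref{formula} at every level, $\pi\nu(f)$ is the length of the arc swept by that branch over the levels with $k=2$. This gives closed forms in the next two examples.

\begin{example}[\textbf{tridiagonal matrices}]
Let $p=q=1$ and $f_0(f_1+f_{-1})\ne0$. Then $R$ is a parabola with vertex at $x_*$ or $-x_*$, where
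\[ x_*=\left|\frac{f_0(f_1+f_{-1})}{4f_1f_{-1}}\right|>0, \]
and $f$ is admissible. If $x_*\ge1$, then $g$ is monotone and $\nu(f)=0$. If $x_*<1$, the two values $\cos\theta_j$ are equidistant from the vertex, so the smaller $v_j$ belongs to the larger $\sin\theta_j$. Hence
\[ \nu(f)=\frac{\arccos(2x_*-1)-\arccos x_*}\pi. \]
The centered convection--diffusion stencil $(-1-\mu,\,2,\,-1+\mu)$, with $\mu\ge0$ and $\mu\ne1$, has $x_*=1/|1-\mu^2|$. Defects thus have positive frequency exactly when $\mu>\sqrt2$. For $\mu=2$ we find $\nu(f)=\frac2\pi\arcsin\frac13\approx0.216$.
\end{example}

\begin{example}[\textbf{cubic B-splines}]
The symbol of \cite[Example~4.2]{source} is
\[ f(\theta)=\frac23-\frac14\cos\theta-\frac25\cos2\theta-\frac1{60}\cos3\theta=\frac{16-3x-12x^2-x^3}{15},\qquad x=\cos\theta. \]
It rises from $f(0)=0$ to a maximum at $x=\sqrt{15}-4$, and then falls to $f(\pi)=8/15$. The critical values of the cubic are irrational, so $f$ is admissible with $z_0=-1$.

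For $8/15<t<\max f$, the cubic takes the value $t$ at $x_1>x_2>x_3$, with $x_1,x_2\in(-1,1)$ and $-12<x_3<-1$. Then $x_1+x_2=-12-x_3<0$, so $\sin\theta_1>\sin\theta_2$. Since $15|f'(\theta_j)|=(x_1-x_2)(x_j-x_3)\sin\theta_j$, we get $v_1<v_2$. At $t=8/15$ we have $x_1=(\sqrt{153}-11)/2$, and therefore
\[ \nu(f)=\frac1\pi\left(\arccos(\sqrt{15}-4)-\arccos\frac{\sqrt{153}-11}2\right)\approx0.281. \]
This is also the limiting proportion of consecutive eigenvectors of $T_n(f)$ that have the same parity.
\end{example}

\section{Conclusions}\label{conc}

For generic real banded Toeplitz matrices, the eigenvalues of the flipped matrix, sorted by modulus, alternate in sign up to boundedly many defects if and only if $|f|$ is monotone on $[0,\pi]$. For admissible symbols, the alternating samples of $|f|$ give the correct sign statistics with up to two branches, and can fail with three.

Three questions remain open here. We do not know whether Theorem~\ref{dich}(2) holds for every admissible symbol. In the non-monotone case we have proved only the remainder $o(n)$. Finally, our proofs use the algebraic dependence of the roots on the level and do not cover non-banded matrices.

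\end{document}
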